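# What Is Teacher Feedback Worth in Active LLM-based Knowledge Distillation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Active knowledge distillation (KD) for session-based recommendation sends only $b$ sessions to a large language model (LLM). They are selected through a max-min game in which the numbers of effective, similar and incorrect teacher predictions are known. All $b$ sessions are chosen before any answer is read, although each answer shows for free whether it resembles the student's. This paper asks how much such feedback can improve the guarantee. There are two difficulties. 1) The fixed counts make the answers dependent. 2) The gains span many orders of magnitude, so a faint clue from a cheap session can be exploited on a valuable one. We measure feedback by the number of teacher predictions that must be spoiled to cancel its advantage. When the gains have spread $\rho$, the worst case of this number is $\Theta(\min\{b,\sqrt{b\ln(e\rho)}\})$. The upper bound holds for every pool size, even if every queried effect is revealed. For unrestricted gains and similarity feedback, the worst case lies between $b-1$ and $b+3$.

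## Introduction

LLMs are accurate but expensive recommenders, which makes them natural teachers for small student models. ALKDRec (Du et al. 2025) lowers the cost of distillation by querying the teacher on a few hundred sessions. It classifies a prediction as *effective*, *similar* to the student's, or *incorrect*. It then seeks the sampling distribution with the best gain against an adversary who knows that distribution and places the three effects, subject to their counts.

The similar effect raises a question that does not arise in the earlier correct/incorrect game of Baykal et al. (2023). Checking correctness needs a label, but checking similarity needs only the two rankings. **How much does a selector gain by looking at the answers it has already paid for?**

Two challenges stand in the way. Firstly, *the adversary cannot keep the answers uninformative.* Independent effects would make feedback useless, but they violate the counts. Secondly, *the usual measures of adaptivity fit this game poorly.* Gains are signed, so the ratio of adaptive to one-shot value can be infinite. Gains in ALKDRec also decay like $\mathrm{rank}^{-10}$, so an error measured against the largest gain can dwarf the value of the game.

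For the first challenge, we let the adversary spoil a few extra predictions. We place them so that collecting a clue costs the selector at least as much as the clue returns. For the second, we use the number of spoiled predictions as the measure itself. It does not depend on the unit of gain, and it can be compared directly with a change in teacher accuracy.

**Contribution.** We determine the worst-case worth of feedback up to absolute constants, for every budget and spread. For similarity feedback with unrestricted gains, we determine it up to an additive 4. As a consequence, with bounded gains and a constant fraction of incorrect predictions among $n$ sessions, feedback adds only $O(b^{3/2}\sqrt{\log n}/n)$ to the total guaranteed gain. An advantage of order $b^{3/2}/n$ does occur.

## Related Work

**Max-min selection for distillation.** Baykal et al. (2023) solve the single-query game with two effects, and Du et al. (2025) introduce the third effect. Neither compares its guarantee with that of an adaptive selector. Our benchmark is the optimal one-shot value, so we do not rely on their closed forms.

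**Learning from a fixed composition.** Optimal stopping in an urn (Shepp 1969) and card guessing with feedback (Diaconis and Graham 1981) exploit known counts in a uniformly shuffled population. Our lower bound combines a Shepp-type stopping advantage with the classical doubling strategy. Adaptivity gaps are usually studied under independent priors (Dean, Goemans, and Vondrák 2008; Bradac, Singla, and Zuzic 2019). Our measure follows the idea of resource augmentation (Sleator and Tarjan 1985).

**Hiding a cardinality constraint.** The closest work concerns security games in which coverage leaks to the attacker (Xu et al. 2015, 2018) or attacks are sequential (Nguyen et al. 2019). Xu et al. propose maximum-entropy sampling as a remedy and support its resistance to leakage experimentally. Under a cardinality constraint, this is conditional Poisson sampling (Hájek 1964), for which Yu (2012) and Ruetz and Schnass (2022) give non-asymptotic inequalities. Dependent rounding can also make small sets of coordinates nearly independent (Byrka et al. 2017). We use conditional Poisson sampling as a building block. To our knowledge, the extra cardinality needed to cancel an adaptive observer's entire advantage has not been determined before.

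## The Proposed Method

**Problem Definition.** There are $n$ sessions. Session $s$ has gains $u_s(\mathrm{ef})>u_s(\mathrm{si})>u_s(\mathrm{in})$, written $g_s^{\rm ef},g_s^{\rm si},-g_s^{\rm in}$ by Du et al. A *combination* $c$ assigns an effect $c_s$ to each session, with counts $k=(k^{\rm ef},k^{\rm si},k^{\rm in})$.

A randomized policy knows the gains and counts, and queries a set $\mathcal B$ of at most $b$ sessions. Its guarantee is
$$\min_c\ \mathbb E\sum_{s\in\mathcal B}u_s(c_s).$$
We denote the best guarantee by:

- $V(k)$ if the policy receives no feedback;
- $A(k)$ under *agreement feedback*, where each query reveals whether $c_s=\mathrm{si}$;
- $F(k)$ under *full feedback*, where each query reveals $c_s$.

Thus $V\le A\le F$. Counts $\tilde k$ are a *$\Delta$-degradation* of $k$ if they arise by making at most $\Delta$ predictions worse. Equivalently,
$$0\le \tilde k^{\rm in}-k^{\rm in}\le\Delta,\qquad 0\le k^{\rm ef}-\tilde k^{\rm ef}\le\Delta .$$
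The *worth of agreement feedback* is
$$\Delta_A=\min\{\Delta:\ A(\tilde k)\le V(k)\text{ for some }\Delta\text{-degradation }\tilde k\}.$$
Define $\Delta_F$ in the same way with $F$. Then $\Delta_A\le\Delta_F\le n$.

The *spread* of the gains is the largest ratio
$$\frac{u_s(f)-u_s(f')}{u_{s'}(f)-u_{s'}(f')}$$
over sessions $s,s'$ and distinct effects $f,f'$. We call gains of the form $w_s\cdot(1,\frac12,-\frac12)$ *ALKDRec gains*. Their spread is $\max w_s/\min w_s$. Du et al. use spread $n^{10}$ and counts in the ratio 1:5:4. Throughout,
$$\Lambda(b,\rho)=\min\{b,\sqrt{b\ln(e\rho)}\},$$
and $\kappa,C,b_0$ are positive absolute constants.

**Model Overview.** We first give a policy that profits from feedback even against a degraded teacher. We then give an adversary that removes the profit of every policy. Finally, we match the two bounds. The main text contains sketches, and Appendices A and B contain the complete proofs.

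### Exploit feedback by raising the stakes

Give an incorrect session the sign $-1$ and any other session the sign $+1$. When $k^{\rm ef}=0$, agreement feedback reveals these signs.

**Definition 1 (Escalation policy).** Take $R$ groups of $h^2$ sessions with ALKDRec gains. Group $j=0,\dots,R-1$ has weight $2\cdot4^j$. Start with group $0$.

1. Query the current group in uniformly random order. Stop when the sum of its observed signs reaches $h$ or $-3h$, or when the group is exhausted.
2. Let $Y_j$ be the final sum. Move on with probability $(1-Y_j/h)/4$, and otherwise quit.

**Theorem 1.** *Let $b\ge2$.*

*(a) For every $\rho\ge1$, some instance with ALKDRec gains of spread at most $\rho$ has $\Delta_A\ge\kappa\Lambda(b,\rho)$.*

*(b) Let $b\ge b_0$, let $n\ge5b$ be divisible by 10, and let the counts have ratio 1:5:4. Some ALKDRec gains of spread at most $n^{10}$ have $\Delta_F\ge\kappa\Lambda(b,n^{10})$.*

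*(c) For all counts with $k^{\rm si}\ge b$ and $k^{\rm in}\ge1$, some gains have $\Delta_A\ge b-1$.*

*Proof sketch.* Stopping early lets one group withstand $\Omega(h)$ extra incorrect predictions. The continuation rule makes the gains telescope, which gives a bound depending only on the total number of errors. The groups therefore withstand $\Omega(Rh)$ extra errors together, wherever these are placed. Taking $R\asymp\min\{b,\ln(e\rho)\}$ and $h\asymp\sqrt{b/R}$ gives (a). Parts (b) and (c) add a final query to a reserve of valuable sessions. ∎

### Cancel feedback with extra errors

**Definition 2 (Safe vector).** Fix a set $G$, probabilities $q\in[0,1]^G$ and stakes $d_s>0$. Let $X\in\{0,1\}^G$ be random with a constant sum $r$. Its *slack* is $r-\sum_sq_s$. We call $X$ *safe* if every policy that adaptively reads a set $\mathcal B$ of at most $b$ coordinates satisfies
$$\mathbb E\sum_{s\in\mathcal B}d_s(X_s-q_s)\ge0 .$$

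Here $X_s=1$ means that session $s$ receives the worse of two effects. A safe vector is thus at least as bad for the selector as independent effects with probabilities $q$.

**Lemma 1.** *A safe vector with slack in $[0,b+1)$ always exists. If $\max d_s/\min d_s\le\rho$, there is also one with slack in $[0,C\sqrt{b\ln(e\rho)}]$.*

**Theorem 2.** *For all $n$, $b$, counts, and gains of spread at most $\rho$,*
$$\Delta_A\le b+3,\qquad \Delta_F\le 2b+3,\qquad \Delta_F\le C\Lambda(b,\rho).$$

*Proof sketch.* An optimal adversary for the one-shot game can be chosen so that all but two sessions use at most two effects. We group the sessions by their pair of effects and apply Lemma 1 to each group. Under agreement feedback, the incorrect/effective group reveals nothing and needs only rounding.

For Lemma 1, we condition independent coins on a sum above its mean. A policy can profit only after it has uncovered enough ones to use up the slack. We bound the cost of uncovering half the slack from below, and the later profit from above. Both bounds are proportional to the probability of getting halfway, so that probability cancels. ∎

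Theorem 2 and Theorem 1(b) also hold, with the same proofs, if exactly $b$ queries are required. Putting the two theorems together answers our question.

**Theorem 3.** *For all $b\ge2$ and $\rho\ge1$, the maxima of $\Delta_A$ and of $\Delta_F$ over instances of spread at most $\rho$ are both*
$$\Theta\Big(\min\big\{b,\sqrt{b\ln(e\rho)}\big\}\Big).$$
*For any fixed counts with $k^{\rm si}\ge b$ and $k^{\rm in}\ge1$, the maximum of $\Delta_A$ over all gains lies in $[b-1,b+3]$.*

## Analysis

We derive consequences for three research questions. **RQ1:** How does feedback compare with a better teacher? **RQ2:** How much gain can feedback add with the same teacher? **RQ3:** What does the construction give for leakage in security games?

### Teacher Quality (RQ1)

Take the gain shape, count ratio and spread of Du et al. By Theorems 1(b) and 2, the worst case over weights is
$$\Delta_F=\Theta\big(\min\{b,\sqrt{b\log n}\}\big).$$
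So spoiling an $O(\sqrt{b\log n}/n)$ fraction of the predictions cancels every use of feedback. Feedback can be worth a constant number of predictions per query only when the spread is exponential in $b$.

### Additive Gain (RQ2)

**Corollary 1.** *If all gains lie in $[-1,1]$, the spread is at most $\rho$, and $k^{\rm in}\ge1$, then*
$$F(k)-V(k)\le C\,b\,\Lambda(b,\min\{\rho,n\})/k^{\rm in}.$$
*For even $n$ and $2\le b\le n$, some such instance with $\rho=1$ and $k^{\rm in}=n/2$ has $A(k)-V(k)\ge\kappa b^{3/2}/n$.*

The proof is in Appendix C. With bounded spread and $k^{\rm in}=\Omega(n)$, the worst-case advantage is therefore $\Theta(b^{3/2}/n)$. It reaches the scale of a single query's gain only at $b\asymp n^{2/3}$.

### Information Leakage (RQ3)

Suppose a defender has $r$ resources and coverage probabilities $q$ summing to $r$. Suppose also that the status of any $\ell<r-1$ targets may leak. Apply conditional Poisson sampling of size $r$ to the vector $(1-\frac{\ell+1}{r})q$. The slack is $\ell+1$, so by Step 1 of Appendix B, every unobserved target keeps conditional coverage at least $(1-\frac{\ell+1}{r})q_s$.

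For comparison, Lemma 5 of Xu et al. (2015) obtains the factor $\frac{r-2}{r-1}-\frac1e$, with another sampler, after one target is seen to be covered.

## Conclusion

In max-min selection for distillation, feedback on $b$ queries is worth $\Theta(\min\{b,\sqrt{b\ln(e\rho)}\})$ teacher predictions in the worst case. This concerns guarantees with fixed gains and known counts. It does not rule out benefits from retraining the student or learning patterns in the teacher's errors. The constants $\kappa$ and $C$ are not optimized.

Two finer questions remain open. For full feedback and unrestricted gains, we place the coefficient of $b$ only between 1 and 2. We also do not know whether the logarithm is necessary in Corollary 1.

## A. Detailed Proof of Theorem 1

**Lemma 2.** *There is an even $h_0$ such that the following holds for all even $h\ge h_0$. If the signs of a group in Definition 1 sum to $z$, its stopped sum $Y$ satisfies*
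$$\varphi(z):=\mathbb E[1-Y/h]\le\exp(-z/h-0.03).$$

*Proof.* Put $m=h^2$ and $x=z/h$. Always $0\le\varphi\le4$. For $x<-2$ this gives $e^x\varphi\le4e^{-2}<e^{-0.03}$.

Now let $x\ge-2$, and consider the walk of partial sums through all $m$ signs. The variable $1-Y/h$ equals $0$ at the upper barrier, $4$ at the lower barrier, and $1-x$ if neither is reached. Hence
$$e^x\varphi\le(1-x)^+e^x\Pr(\text{walk avoids }h)+4e^x\Pr(\text{walk hits }-3h).\tag{1}$$

Let $\beta(y)$ count the sign sequences of length $m$ with sum $y$. For even $0\le y\le m$,
$$\frac{\beta(y+2)}{\beta(y)}=\frac{m-y}{m+y+2}\le\exp\Big(-\frac{2(y+1)}{m+1}\Big).$$
Use the reflection principle and multiply these bounds from $|z|$ to $z+6h$. For $m\ge5$ this gives
$$\Pr(\text{hit }-3h)=\frac{\beta(z+6h)}{\beta(z)}\le\exp\Big(-\frac{6m(x+3)}{m+1}\Big)\le e^{-5(x+3)}.$$
So the second term of (1) is at most $4e^{-7}<0.004$.

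If $|x|\ge\frac12$, the first term is at most $(1-x)^+e^x<0.91$. If $|x|\le\frac12$, reflection and the de Moivre–Laplace theorem give
$$\Pr(\text{hit }h)=\beta(2h-z)/\beta(z)=e^{-2(1-x)}+o(1),$$
uniformly as $h\to\infty$. Since $e^{-3}>0.04$ and $(1-x)e^x\le1$, the first term is at most $0.96$ for large $h$. Finally, $0.964<e^{-0.03}$. ∎

**Part (a).** Suppose $b\ge h_0^2$. Let
$$R=\min\{1+\lfloor\log_4\rho\rfloor,\ \lfloor b/h_0^2\rfloor\},$$
and let $h$ be the largest even integer at most $\sqrt{b/R}$. Then $h\ge h_0$ and $Rh\ge\frac12\sqrt{bR}=\Omega(\Lambda(b,\rho))$.

Use the $n=Rh^2\le b$ sessions of Definition 1, with $k=(0,n/2,n/2)$. The spread is $4^{R-1}\le\rho$. A uniformly random combination gives every session mean gain zero, so $V(k)=0$.

Fix a combination whose counts are a $\Delta$-degradation of $k$. Its group sums satisfy $\sum_jz_j\ge-2\Delta$. The policy reaches group $j$ with probability $4^{-j}\prod_{i<j}\varphi(z_i)$, and then earns $4^jh(1-\varphi(z_j))$ in expectation. Its expected gain therefore telescopes to
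$$h\Big(1-\prod_j\varphi(z_j)\Big)\ge h\big(1-e^{2\Delta/h-0.03R}\big).\tag{2}$$
This is positive when $\Delta<0.015Rh$. Hence $\Delta_A\ge0.015Rh$.

For $2\le b<h_0^2$, take two sessions of weight 1 and $k=(0,1,1)$. Query a random one, and query the other only if the first is incorrect. This earns $\frac14>0=V(k)$, so $\Delta_A\ge1$.

**Part (b).** Let $b_0=h_0^2+1$. Take
$$R=\min\{\lfloor\log_4n^5\rfloor,\ \lfloor(b-1)/h_0^2\rfloor\},$$
and let $h$ be the largest even integer at most $\sqrt{(b-1)/R}$. To the groups of Definition 1, add:

- $N=0.8n-Rh^2$ reserve sessions of weight $2\cdot4^RN$;
- $0.2n$ light sessions of weight $1/(1000b)$.

The spread is $2000bN4^R\le320n^7\le n^{10}$. An adversary can place $0.4n$ incorrect and $0.4n$ similar effects uniformly on the sessions that are not light. Hence $V(k)\le0.001$.

Run the escalation policy. If it moves on from the last group, query one uniformly random reserve session. Let $z_R$ be the sign sum of the reserve, so that $\sum_{j\le R}z_j\ge-2\Delta$. An effective session pays more than a similar one, so the expected gain is at least
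$$h\Big(1-(1-z_R/h)\prod_{j<R}\varphi(z_j)\Big).$$
Since $1-z_R/h\le e^{-z_R/h}$, the lower bound in (2) holds again. For $\Delta\le0.01Rh$ it exceeds $0.009$. Spending any unused budget on light sessions costs at most $0.0005$. Thus $\Delta_F>0.01Rh=\Omega(\Lambda(b,n^{10}))$.

**Part (c).** We use the standard fact that any vector in $[0,1]^G$ with integer sum $r$ is the vector of marginals of a random $r$-subset. Put
$$N=k^{\rm si}+k^{\rm in}-b+1,\qquad q=\frac{k^{\rm in}-1+1/b}{N}\in(0,1),\qquad L=Nb^{b+1}.$$
The sessions are:

- probes $s=1,\dots,b-1$, with gains $(3L,\ b^s,\ -(b-1)b^s)$;
- $N$ reserve sessions, with gains $(3L,\ qL,\ -(1-q)L)$;
- $k^{\rm ef}$ light sessions, with ALKDRec gains of weight $1/b$.

An adversary can make the light sessions effective, and choose the incorrect set with marginals $1/b$ on probes and $q$ on the reserve. Probes and reserve sessions then have mean gain zero, so $V(k)\le1$.

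Now let $\Delta\le b-2$. Query the probes in order, and quit at the first similar one. If none is similar, query a random reserve session. There are three cases.

1. Some queried probe is effective. The gain is at least $3L-b^b-L\ge b$.
2. The policy meets only incorrect probes before a similar probe $s$. The gain is $b^s-(b-1)\sum_{i=1}^{s-1}b^i=b$.
3. All probes are incorrect. They cost $b^b-b$ and leave at most $k^{\rm in}-1$ incorrect reserve sessions. The last query earns at least $L/(bN)=b^b$ in expectation.

The guarantee is at least $b>V(k)$, so $\Delta_A\ge b-1$. ∎

## B. Detailed Proof of Theorem 2

### Conditional Poisson estimates

For $q\in(0,1)^G$, let $\mathrm{CP}(q,r)$ be the law of independent Bernoulli($q_s$) variables conditioned on having sum $r$. Put $v_s=q_s(1-q_s)$, $D=\sum_sv_s$ and $S=r-\sum_sq_s$.

We use the theorem of Darroch (1964): *the law of a sum of independent Bernoulli variables with mean $\mu$ is unimodal, with mode $\lfloor\mu\rfloor$ or $\lceil\mu\rceil$.*

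**Lemma 3.** *Let $X\sim\mathrm{CP}(q,r)$ and $a=\mathbb EX_s-q_s$.*

*(i) If $S\ge1$, then $a\ge v_s\frac{S-1}{D+S-1}$. If $S\le-1$, then $a\le0$.*

*(ii) Let $0\le y<D$. If $S\le y-1$, then $a\le\frac{v_sy}{D-y}$. If $S\ge1-y$, then $a\ge-\frac{v_sy}{D-y}$.*

*Proof.* Let $\pi$ be the law of the unconditioned sum of the other coordinates. Then
$$\mathbb EX_s=\frac{q_s\pi(r-1)}{q_s\pi(r-1)+(1-q_s)\pi(r)}.$$
By Darroch's theorem, $S\ge1$ implies $\pi(r-1)\ge\pi(r)$, and hence $a\ge0$. Likewise, $S\le-1$ implies $a\le0$.

Now multiply all odds $q_s/(1-q_s)$ by $1+\theta$, where $\theta\ge0$. The conditioned law does not change, and each $q_s$ increases by
$$\frac{v_s\theta}{1+q_s\theta}\in\Big[\frac{v_s\theta}{1+\theta},\ v_s\theta\Big].$$
For (i), take $\theta=(S-1)/D$. The new slack is at least $1$, so $a\ge v_s\theta/(1+\theta)$.

For the first claim of (ii), take $\theta=y/(D-y)$. The new slack is at most $S-y\le-1$, so $a\le v_s\theta$. The second claim follows by exchanging zeros and ones. ∎

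### Proof of Lemma 1

Independent safe vectors on disjoint blocks form a safe vector, because the other blocks act as private randomness of the policy. Set $X_s=q_s$ whenever $q_s\in\{0,1\}$, and discard those coordinates.

The *design with margin $\delta$* on a block $H$ is $\mathrm{CP}(q,r)$ with
$$r=\min\Big\{|H|,\ \Big\lceil\delta+\sum_{s\in H}q_s\Big\rceil\Big\}.$$
Its slack lies in $[0,\delta+1)$. If $r=|H|$, it is trivially safe. So assume that its slack $S_0$ lies in $[\delta,\delta+1)$.

It suffices to consider a deterministic policy. Let $s_i$ be its $i$th query, and put
$$\xi_i=X_{s_i}-q_{s_i},\qquad v_i=q_{s_i}(1-q_{s_i}),\qquad a_i=\mathbb E[\xi_i\mid\text{past}].$$
All three are set to zero once the policy has stopped. After $t$ queries, the unread coordinates are again conditional Poisson, with slack and total variance
$$S_t=S_0-\sum_{i\le t}\xi_i,\qquad D_t=D-\sum_{i\le t}v_i.$$
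So Lemma 3 applies at every step. We also have
$$\mathbb E[\xi_i^2\mid\text{past}]=v_i+(1-2q_{s_i})a_i\le v_i+|a_i|.\tag{3}$$
Let $P=\mathbb E\sum_ia_i^+$ and $Q=\mathbb E\sum_ia_i^-$. If the stakes in the block are within a factor $\rho$, safety follows from $P\ge\rho Q$.

**Step 1: margin $b$ is always safe.** With $\delta=b$, we have $S_{i-1}\ge1$ for every $i\le b$. Lemma 3(i) gives $a_i\ge0$ after every history. This proves the first claim of Lemma 1. For the second, we may now assume $12\sqrt{b\ln(e\rho)}\le b$.

**Step 2: the cost of getting halfway.** Let $\delta\ge4$. Let $\tau$ be the first $t$ with $S_t\le S_0/2$, and put $p=\Pr(\tau\le b)$. For $i\le\tau$ we have $S_{i-1}-1\ge\delta/4$. Lemma 3(i) then gives
$$a_i\ge0,\qquad v_i\le(1+4D/\delta)a_i.$$
In particular, only steps after $\tau$ contribute to $Q$.

The function $\Phi(x)=\sqrt{x^2+\delta^2}-\delta$ is nonnegative, with $|\Phi'|\le1$ and $\Phi''\le1/\delta$. By Taylor's theorem and (3), at a step $i\le\tau$ the conditional expected increase of $\Phi(S_0-S_t)$ is at most
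$$a_i+\frac{v_i+a_i}{2\delta}\le2\Big(1+\frac D{\delta^2}\Big)a_i.$$
Sum over $i\le\min\{\tau,b\}$. Since $\Phi(0)=0$ and $\Phi(\delta/2)\ge\delta/9$, we obtain
$$P\ge\frac{\delta\,p}{18(1+D/\delta^2)}.\tag{4}$$

**Step 3: total variance $D\ge8b$.** Use a single block with $\delta=12\sqrt{b\ln(e\rho)}$, so that $12\le\delta\le b$. For $y\le b$ we have $D_t-y\ge D/2$. Also $v_i\le\frac14$. Lemma 3(ii), first with $y=(1-S_{i-1})^+$ and then with $y=\delta$, gives
$$a_i^-\le\frac{(1-S_{i-1})^+}{2D},\qquad\text{and}\qquad a_i\le\frac{\delta}{16b}\ \text{ if }S_{i-1}\le S_0/2.\tag{5}$$

Condition on the history up to $\tau\le b$, and let
$$M=\max_{\tau\le t\le b}\Big|\sum_{\tau<i\le t}(\xi_i-a_i)\Big|.$$
The maximal Azuma–Hoeffding inequality gives $\Pr(M\ge x)\le2e^{-2x^2/b}$.

Suppose $S_t\le S_0/2$. The current run of values at most $S_0/2$ began at or after $\tau$, from a value above $S_0/2-1$. By (5),
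$$S_t\ge\delta/2-1-\delta/16-2M.$$
As $\delta\ge12$, it follows that $(1-S_t)^+\le(2M-\delta/4)^+$ for all $t\ge\tau$. Moreover,
$$\mathbb E(2M-\delta/4)^+\le4\int_{\delta/8}^\infty e^{-2x^2/b}\,dx\le\frac{8b}{\delta}e^{-\delta^2/(32b)}\le\frac{8b}{\delta\rho}.$$
Summing (5) over at most $b$ steps bounds $Q$. Using $1+D/\delta^2\le2D/b$ in (4) bounds $P$. The results are
$$Q\le\frac{4b^2p}{D\delta\rho},\qquad P\ge\frac{\delta bp}{36D}.$$
Since $\delta^2\ge144b$, we have $P\ge\rho Q$.

**Step 4: total variance below $8b$.** Split the coordinates by dyadic ranges of their stakes, and by whether $q_s\le\frac12$. This gives $J\le3\ln(e\rho)\le b$ blocks. On a block of variance $D$, use margin $\delta=2500(\sqrt D+1)$. By Cauchy–Schwarz, the total slack is at most
$$2500\sqrt{8bJ}+2501J=O\big(\sqrt{b\ln(e\rho)}\big).$$
Within a block, we need $P\ge2Q$, and (4) gives $P\ge\delta p/36\ge68(\sqrt D+1)p$. It therefore remains to prove
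$$Q\le34(\sqrt D+1)p.\tag{6}$$

Condition on the history up to $\tau\le b$. Put
$$U_t=(-S_t-2)^+,\qquad \Psi_t=\sqrt{U_t^2+3D_t}.$$
Then $U_\tau=0$, so $\Psi_\tau\le\sqrt{3D}$. Let $\sigma$ be the first $t\ge\tau$ with $D_t<16$ or $t=b$.

Consider a step from $t$ to $t+1$ with $\tau\le t<\sigma$. Write $\xi,a,v$ for its variables, and take expectations conditionally on the past. If $S_t\ge-1$, then $U_t=U_{t+1}=0$. If $S_t<-1$, then $a\le0$ and $U_{t+1}\le|U_t+\xi|$. In both cases, using (3),
$$\mathbb EU_{t+1}^2-U_t^2\le(1-2U_t)a^-+v.$$
Concavity of the square root now gives
$$\mathbb E\Psi_{t+1}-\Psi_t\le\frac{(1-2U_t)a^--2v}{2\Psi_t}.\tag{7}$$
There are two cases.

- If $U_t\ge\sqrt{D_t}$, then $\Psi_t\le2U_t$ and the numerator is at most $-U_ta^-$. So (7) is at most $-a^-/4$.
- If $U_t<\sqrt{D_t}$, Lemma 3(ii) applies with $y=2\sqrt{D_t}\le D_t/2$. It gives $a^-\le4v/\sqrt{D_t}\le v$. Since $\Psi_t\le2\sqrt{D_t}$, (7) is at most $-v/(4\sqrt{D_t})\le-a^-/16$.

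Summing over these steps,
$$\mathbb E\sum_{\tau<i\le\sigma}a_i^-\le16(\Psi_\tau-\mathbb E\Psi_\sigma).$$

If any steps remain after $\sigma$, then $D_\sigma<16$. In a block with all $q_s\le\frac12$, we have $a_i^-\le q_{s_i}\le2v_i$, so these steps contribute at most $32$.

In a block with all $q_s>\frac12$, the quantity $a_i^-$ is at most the conditional probability of reading a zero. The expected contribution is therefore at most the number of unread zeros, which is
$$\sum_{s\text{ unread}}(1-q_s)-S_\sigma\le2D_\sigma+U_\sigma+2\le34+\Psi_\sigma.$$
In either kind of block, the two phases together contribute at most $16\sqrt{3D}+34$. This proves (6) and Lemma 1. ∎

### From two effects to three

By the minimax theorem, there is a random combination with counts $k$ whose mean gains $\mu_s$ satisfy
$$\sum_{s\in\mathcal B}\mu_s\le V(k)\quad\text{for every admissible set }\mathcal B.\tag{8}$$
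Consider the nonempty polytope of nonnegative arrays $x_s(f)$ with
$$\sum_fx_s(f)=1,\qquad\sum_fx_s(f)u_s(f)=\mu_s,\qquad\sum_sx_s(f)=k^f.$$
Choose a vertex $x$. At most two of its rows have three positive entries. Indeed, each such row has a nonzero direction preserving its sum and its mean. These directions lie in the two-dimensional space of zero-sum vectors. Three of them would be linearly dependent, giving a two-sided perturbation that also preserves the column sums.

Make these exceptional sessions incorrect. Divide the other sessions into groups $G_1,G_2,G_3$, whose supports lie in $\{\mathrm{in},\mathrm{si}\}$, $\{\mathrm{in},\mathrm{ef}\}$ and $\{\mathrm{si},\mathrm{ef}\}$, respectively. Let $q_s$ be the mass of $x_s$ on the worse effect of its pair, and let $d_s$ be the difference between the two gains.

Draw independent safe vectors on the groups, with slacks $\eta_1,\eta_2,\eta_3$. Assign the worse effect exactly when $X_s=1$. A session then has gain $\mu_s-d_s(X_s-q_s)$, or at most $\mu_s$ if it is exceptional. By safety and (8), every policy earns at most $V(k)$ in expectation. Its worst-case guarantee is no larger.

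The resulting counts $\tilde k$ are deterministic, and
$$\tilde k^{\rm in}-k^{\rm in}=\eta_1+\eta_2+\varepsilon,\qquad k^{\rm ef}-\tilde k^{\rm ef}=\eta_2+\eta_3+\varepsilon'.$$
Here $\varepsilon,\varepsilon'\in[0,2]$ come from the exceptional sessions. By the first claim of Lemma 1, both integers can be kept below $2b+4$. By the second, they can be kept $O(\sqrt{b\ln(e\rho)})$. This proves both bounds on $\Delta_F$.

Under agreement feedback, every query in $G_2$ returns "not similar". So $\mathcal B$ is independent of the vector used on $G_2$. We may therefore use any random subset of $G_2$ of size $\lceil\sum_{s\in G_2}q_s\rceil$ with marginals at least $q_s$. Then $\eta_2<1$, both integers are below $b+4$, and $\Delta_A\le b+3$. ∎

## C. Detailed Proof of Corollary 1

**Monotonicity.** We first show that $F(k)\le F(\tilde k)$ whenever $\tilde k^{\rm in}\le k^{\rm in}$ and $\tilde k^{\rm ef}\ge k^{\rm ef}$. List the effects of each count vector from worst to best. At every position, the list for $k$ is no better than the list for $\tilde k$.

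Facing counts $\tilde k$, run an optimal policy for $k$. After each query, choose a uniformly random unused position that holds the observed effect in the $\tilde k$ list. Report the effect at that position in the $k$ list. This has the same law as assigning all positions in advance. The policy thus faces a random combination with counts $k$, and the true gains are at least the reported ones.

**Upper bound.** Let $\Delta=\lceil C\Lambda(b,\rho)\rceil$, with $C$ from Theorem 2. If $\Delta\ge k^{\rm in}$, the trivial bound $F-V\le2b$ suffices.

Otherwise, obtain $k^+$ by turning $\Delta$ incorrect predictions into effective ones. An optimal one-shot adversary for $k$ can choose them uniformly among its incorrect sessions. This raises each mean gain by at most $2\Delta/k^{\rm in}$. Theorem 2 supplies a $\Delta$-degradation $\tilde k$ of $k^+$ with $F(\tilde k)\le V(k^+)$. By monotonicity,
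$$F(k)\le F(\tilde k)\le V(k^+)\le V(k)+2b\Delta/k^{\rm in}.$$

To replace $\rho$ by $n$, raise each $u_s(\mathrm{ef})$ and lower each $u_s(\mathrm{in})$ by $1/n$. The gains then lie in $[-2,2]$ and have spread at most $4n$. Each value changes by at most $b/n$, so the same argument applies with a larger constant.

**Lower bound.** Take ALKDRec gains of weight 1 and $k=(0,n/2,n/2)$, so that $V(k)=0$. Query $m=\lfloor b/2\rfloor$ uniformly random sessions, and let $Z$ be their sign sum. If $Z<0$, query $m$ more at random. The expected gain is
$$\frac{m\,\mathbb E|Z|}{4(n-m)}.$$
We have $\mathbb EZ^2=m(n-m)/(n-1)\ge m/2$. Sampling without replacement does not increase the expectation of a convex function of the sum (Hoeffding 1963, Theorem 4), so $\mathbb EZ^4\le3m^2$. Hölder's inequality gives
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{m/24}.$$
The gain is therefore $\Omega(b^{3/2}/n)$. ∎
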